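\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Amc}{\mathcal{A}}
\newcommand{\Cmc}{\mathcal{C}}
\newcommand{\Gmc}{\mathcal{G}}
\newcommand{\Imc}{\mathcal{I}}
\newcommand{\Jmc}{\mathcal{J}}
\newcommand{\Tmc}{\mathcal{T}}
\newcommand{\Abf}{\mathbf{A}}
\newcommand{\Qbf}{\mathbf{Q}}
\newcommand{\Sbf}{\mathbf{S}}
\newcommand{\abf}{\mathbf{a}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\Amf}{\mathfrak{A}}
\newcommand{\Mmf}{\mathfrak{M}}
\newcommand{\EL}{\ensuremath{\mathcal{EL}}}
\newcommand{\ELI}{\ensuremath{\mathcal{ELI}}}
\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
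\newcommand{\Horn}{Horn-\ensuremath{\mathcal{ALCHIF}}}
\newcommand{\TwoExp}{\textup{\textsc{2ExpTime}}}
\newcommand{\CQ}{\mathrm{CQ}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\len}{\mathsf{len}}
\newcommand{\idle}{\mathsf{idle}}
\newcommand{\done}{\mathsf{done}}
\newcommand{\home}{\mathsf{home}}
\newcommand{\door}{\mathsf{door}}
\newcommand{\col}{\mathsf{col}}
\newcommand{\reg}{\mathsf{reg}}

\title{Undecidability of Conservative Extensions\\ for Path Queries in \ELI\ and OWL 2 QL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conservative extensions with respect to conjunctive queries (CQs) are known to be \TwoExp-complete in all description logics between \ELI\ and \Horn\ (without subroles of functional roles), and tree-shaped CQs suffice as witnesses. We show that decidability is lost when trees are replaced by paths. In \ELI\ and in OWL~2~QL, conservative extensions are undecidable for two-way regular path queries, and for every class of CQs that has bounded pathwidth and contains all two-way path queries. This holds for a single fixed base TBox and uses only inclusions $A\sqsubseteq\exists r.B$ with $r$ a possibly inverse role. In OWL~2~QL, using symmetric roles, it also holds for one-way regular path queries. For the logics between \ELI\ and \Horn, we then classify all classes of CQs defined by a minor-closed class of Gaifman graphs. The problem is undecidable if the class contains all paths but not all trees, and is in \TwoExp\ otherwise. All results also apply to query inseparability and query entailment.
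\end{abstract}

\section{Introduction}

An ontology that is used for querying data is rarely left unchanged. Axioms are added, other ontologies are imported, and modules are extracted. After such a step, one wants to know whether the queries of the application still have the same answers on every data set. For description logic (DL) TBoxes $\Tmc_1\subseteq\Tmc_2$, this is the question whether $\Tmc_2$ is a \emph{query conservative extension} of $\Tmc_1$. Without the inclusion one speaks of \emph{query inseparability}, and its one-sided version is \emph{query entailment}. Botoeva et al.\ (2016) survey these notions.

The answer depends on which queries count as relevant, and the usual choice is all conjunctive queries (CQs) over a given signature. For this choice, the problems are decidable in OWL~2~QL (Konev et al., 2011). Jung, Lutz, Martel, and Schneider (2020) proved that they are \TwoExp-complete in all DLs between \ELI\ and \Horn, both for arbitrary CQs and for tree-shaped CQs with one answer variable. Their proof starts by showing that whenever some CQ separates two TBoxes, so does one whose Gaifman graph is a tree. The undecidability results for CQs that we know of concern other ontology languages, namely \ALC\ (Botoeva et al., 2019) and linear or guarded existential rules, whereas the case of frontier-one rules is decidable (Jung, Lutz, \& Marcinkowski, 2022).

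Many applications use queries that are simpler than trees. The basic query language for graph data is that of two-way regular path queries (2RPQs), whose evaluation under Horn DLs is well understood (Bienvenu, Ortiz, \& \v{S}imkus, 2015). In OWL~2~QL, evaluating path-shaped CQs is tractable in combined complexity, while evaluating tree-shaped CQs is NP-complete (Bienvenu et al., 2018). For such applications, preserving all CQs is more than is needed, since two TBoxes can agree on all paths and differ on a tree. It is thus natural to ask whether the decidability result of Jung et al.\ (2020) extends to query classes that are specified by shape as well as by signature.

In this article, we show that it does not. Call a class of CQs \emph{path-like} if it has bounded pathwidth and contains all queries that ask for a path with a given sequence of possibly inverse roles. Our main result is that conservative extensions are undecidable for \emph{every} path-like class, and also for 2RPQs. The TBox $\Tmc_1$ is fixed and is the same for all these classes, and data and queries may use all of its symbols. Both TBoxes consist only of inclusions $A\sqsubseteq\exists r.B$ with $r$ possibly inverse. They are therefore in \ELI\ and in OWL~2~QL, and as existential rules they are both linear and frontier-one. If roles can be declared symmetric, as in OWL~2~QL, then one-way regular path queries suffice.

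Covering all path-like classes lets us locate the border of decidability. Let $\Gmc$ be a minor-closed class of graphs, and take as relevant the CQs whose Gaifman graph is in $\Gmc$. In every DL between \ELI\ and \Horn\ (without subroles of functional roles), we obtain the following picture.
\begin{center}
\begin{tabular}{ll}
\hline
$\Gmc$ excludes some path & in \TwoExp\\
$\Gmc$ contains all paths but excludes some tree & undecidable\\
$\Gmc$ contains all trees & \TwoExp-complete\\
\hline
\end{tabular}
\end{center}
The last line is due to Jung et al.\ (2020), and to our knowledge the first two are new. Inverse roles are essential for the second line: in \EL, path-shaped CQs separate the same TBoxes as arbitrary CQs.

Several ingredients of our proof are known. Universality is undecidable for very restricted one-counter automata (Ibarra, 1979; Halava \& Harju, 1999), while simulation between finite-state and pushdown processes is decidable (Ku\v{c}era \& Mayr, 2010). The contrast between paths and trees reflects this contrast between traces and simulations. We also use the composition of $r$ and $r^-$ as a reflexive and symmetric role, following Lutz (2008). A related three-way division, by the depth and pathwidth of ABoxes, governs the data complexity of queries in \EL\ (Lutz \& Sabellek, 2022).

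Two further steps are needed. First, our universal models are trees, so a walk that returns to an element has forgotten its excursion. We show that such walks can nevertheless simulate both the states and the counter of an automaton. Second, we must ensure that if no path separates the TBoxes, then no CQ of pathwidth $k$ does. Such a CQ can contain many overlapping paths and cycles, and the runs of the automaton on these have to agree on the counter. We design the automaton so that this agreement can only fail if the query has large pathwidth.

Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:undec} proves undecidability, and Section~\ref{sec:minor} establishes the classification. Section~\ref{sec:concl} lists open questions, and the appendix contains two proofs for the decidable cases.

\section{Preliminaries}\label{sec:prelim}

\subsection{Description Logics and Queries}

We use the notation of Jung et al.\ (2020). A \emph{role} is a role name $r$ or its inverse $r^-$, with $(r^-)^-=r$. A \Horn\ TBox in normal form is a finite set of concept inclusions (CIs)
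\[
\top\sqsubseteq A,\qquad A\sqsubseteq\bot,\qquad A_1\sqcap A_2\sqsubseteq B,\qquad A\sqsubseteq\exists r.B,\qquad A\sqsubseteq\forall r.B,
\]
role inclusions $r\sqsubseteq s$, and functionality assertions $\mathsf{func}(r)$, where $A,A_1,A_2,B$ are concept names and $r,s$ are roles. As in that article, functional roles have no subroles. Normal form can be achieved in polynomial time using fresh concept names. An \ELI\ TBox consists of CIs between concepts built from $\top$ and concept names using $\sqcap$ and $\exists r$, and an \EL\ TBox is an \ELI\ TBox without inverse roles. We call a TBox \emph{simple} if it contains only CIs of the form $A\sqsubseteq\exists r.B$. An \emph{ABox} is a finite set of assertions $A(a)$ and $r(a,b)$. The semantics is the usual one, with standard names. A \emph{signature} is a set of concept and role names, and $\mathsf{sig}(\Tmc)$ is the set of those that occur in $\Tmc$.

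A CQ $q(\xbf)$ is an existentially quantified conjunction of atoms $A(x)$ and $r(x,y)$, with answer variables $\xbf$. We read $r^-(x,y)$ as $r(y,x)$. A \emph{match} of $q$ in an interpretation is an assignment to all variables that satisfies all atoms. We write $\Tmc,\Amc\models q(\abf)$ if every model of $\Tmc$ and $\Amc$ has a match that sends $\xbf$ to $\abf$.

\begin{definition}
Let $\Abf,\Qbf$ be signatures and $\Cmc$ a class of queries. A \emph{witness} for TBoxes $\Tmc_1,\Tmc_2$ is a triple $(\Amc,q,\abf)$, with $\Amc$ an $\Abf$-ABox consistent with both TBoxes, $q$ a $\Qbf$-query, and $\abf$ a tuple of individuals from $\Amc$, such that
\[
\Tmc_2,\Amc\models q(\abf)\qquad\text{and}\qquad\Tmc_1,\Amc\not\models q(\abf).
\]
If there is no witness with $q\in\Cmc$, then $\Tmc_1$ \emph{$(\Abf,\Qbf)$-$\Cmc$ entails} $\Tmc_2$. If moreover $\Tmc_1\subseteq\Tmc_2$, then $\Tmc_2$ is an \emph{$(\Abf,\Qbf)$-$\Cmc$ conservative extension} of $\Tmc_1$. TBoxes that entail each other in this sense are \emph{$(\Abf,\Qbf)$-$\Cmc$ inseparable}.
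\end{definition}

The three notions coincide when $\Tmc_1\subseteq\Tmc_2$. We thus prove lower bounds for conservative extensions and upper bounds for entailment. The class $\Cmc$ is always fixed.

\subsection{Query Shapes}

A \emph{path decomposition} of a finite graph is a sequence of vertex sets, called bags, such that every edge is contained in a bag and the bags containing any given vertex form a non-empty interval. The \emph{pathwidth} is the least $k$ for which there is a path decomposition with bags of size at most $k+1$. A \emph{minor} is obtained by deleting vertices and edges and contracting edges. We use three facts.
\begin{itemize}
\item[(G1)] A graph that has the complete binary tree with $2^N$ leaves as a minor has pathwidth at least $N/2$ (Scheffler, 1989).
\item[(G2)] A minor-closed class that excludes some tree has bounded pathwidth (Robertson \& Seymour, 1983).
\item[(G3)] For each $d$, the graphs without a path on $d$ vertices are well-quasi-ordered by the subgraph relation (Ding, 1992).
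\end{itemize}

The \emph{Gaifman graph} $G_q$ of a CQ $q$ has all variables of $q$ as vertices, and two distinct variables are adjacent if they share an atom. The pathwidth of $q$ is that of $G_q$. For a class $\Gmc$ of graphs, $\CQ(\Gmc)$ is the class of CQs $q$ with $G_q\in\Gmc$.

A non-empty word $\rho=r_1\cdots r_n$ of roles defines the \emph{path query}
\[
q_\rho(x_0,x_n)=\exists x_1\cdots\exists x_{n-1}\; r_1(x_0,x_1)\wedge\dots\wedge r_n(x_{n-1},x_n),
\]
which is \emph{one-way} if all $r_i$ are role names. A class of CQs is \emph{path-like} if it contains all path queries and has bounded pathwidth. A \emph{2RPQ} is the union of the queries $q_\rho$ with $\rho$ in a regular language, where the empty word stands for equality. It is an \emph{RPQ} if it uses no inverse roles. A \emph{C2RPQ} is a CQ that may use 2RPQs as atoms.

Paths separate fewer TBoxes than trees, even when concept atoms are allowed.

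\begin{example}
Let $p,p'$ range over the two-element subsets of $\{1,2,3\}$. Let $\Tmc_1$ consist of the CIs
\[
S\sqsubseteq\exists s.X_p,\qquad X_p\sqsubseteq\exists r.Y_p,\qquad Y_p\sqsubseteq\exists r^-.X_{p'},\qquad Y_p\sqsubseteq A_i\quad(i\in p).
\]
Let $\Tmc_2=\Tmc_1\cup\{S\sqsubseteq C\}$ with $C=\exists s.(\exists r.A_1\sqcap\exists r.A_2\sqcap\exists r.A_3)$, and take $\Abf=\{S\}$ and $\Qbf=\{r,s,A_1,A_2,A_3\}$. Viewed as a CQ, $C$ separates the TBoxes on the ABox $\{S(a)\}$.

No CQ whose Gaifman graph is a path does so. A maximal stretch of such a CQ that is matched to the four new elements required by $C$ is part of a zigzag $x_0,z_1,x_1,\dots,z_n,x_n$ with atoms $r(x_{i-1},z_i)$ and $r(x_i,z_i)$. Each $z_i$ carries at most one concept name, and $s$-atoms enter only at $x_0$ and $x_n$. Identifying $x_i$ with $x_{n-i}$ and $z_i$ with $z_{n+1-i}$ gives a zigzag that is already generated by $\Tmc_1$.
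\end{example}

\subsection{Universal Models}

A model of $\Tmc$ and $\Amc$ is \emph{universal} if it has a homomorphism that fixes the individuals into every model of $\Tmc$ and $\Amc$. For a possibly infinite union of CQs $q$, we have $\Tmc,\Amc\models q(\abf)$ iff $q(\abf)$ holds in a universal model.

If $\Tmc$ is in normal form and $\Amc$ is consistent with $\Tmc$, then there is a universal model $\Imc_{\Tmc,\Amc}$ that consists of an interpretation on the individuals of $\Amc$ and a tree attached to each individual (Jung et al., 2020, Section~2.5). The edges of these trees may carry several roles. By keeping at most one child of each element for each CI $A\sqsubseteq\exists r.B$, we may assume that every element has at most $|\Tmc|$ children.

\section{Undecidability for Path-Like Queries}\label{sec:undec}

Fix a deterministic two-counter machine $\Mmf$ for which it is undecidable, given $n$, whether $\Mmf$ halts when started with counter values $n$ and $0$ (Minsky, 1967). If it does, we say that $\Mmf$ \emph{halts on $n$}. This section establishes the following theorem.

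\begin{theorem}\label{thm:gap}
There are a simple TBox $\Tmc_1$ and an algorithm that, given $k,n\geq0$, constructs a simple TBox $\Tmc_2\supseteq\Tmc_1$ such that for $\Abf=\Qbf=\mathsf{sig}(\Tmc_1)$:
\begin{enumerate}
\item if $\Mmf$ halts on $n$, then there is a witness whose query is a path query;
\item otherwise, there is no witness whose query is a CQ of pathwidth at most $k$.
\end{enumerate}
If $r\sqsubseteq r^-$ is added to both TBoxes for all role names $r\in\mathsf{sig}(\Tmc_1)$, then both points remain true and the path query in Point~1 can be chosen one-way.
\end{theorem}

\begin{corollary}\label{cor:undec}
Let $\Tmc_1$ be as in Theorem~\ref{thm:gap} and $\Sbf=\mathsf{sig}(\Tmc_1)$. Let $\Cmc$ be a path-like class of CQs, the class of 2RPQs, or the class of C2RPQs with at most $m$ variables for some $m\geq2$. It is undecidable whether a given simple TBox is an $(\Sbf,\Sbf)$-$\Cmc$ conservative extension of $\Tmc_1$. In OWL~2~QL, conservative extensions are also undecidable for RPQs, again with a fixed base TBox.
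\end{corollary}

\begin{proof}
In each of the three cases, $\Cmc$ contains all path queries, and there is a $k$ such that every query in $\Cmc$ is a union of CQs of pathwidth at most $k$, in which answer variables may be identified. For C2RPQs take $k=m+1$, since deleting the at most $m$ original variables from such a CQ leaves disjoint paths. By universality, if a union separates the TBoxes, then so does one of its members. Hence $\Tmc_2$ is a conservative extension iff $\Mmf$ does not halt on $n$. For RPQs, use the last sentence of Theorem~\ref{thm:gap}.
\end{proof}

Without a bound on the number of variables, C2RPQs separate the same TBoxes as CQs, and the problem is decidable again.

We first prove an analogue of Theorem~\ref{thm:gap} for edge-labeled graphs. There, $\Tmc_1$ is replaced by the configuration graph $H$ of a one-counter automaton and $\Tmc_2$ by the prefix tree $G$ of a regular language. We then encode both as trees generated by simple TBoxes.

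\subsection{Weighted Automata}

We use nondeterministic finite automata $\Amf=(Z,\Gamma,Z_0,\delta,Z_f)$ with initial states $Z_0$, final states $Z_f$, and weighted transitions $\delta\subseteq Z\times\Gamma\times\{1,2,3\}\times Z$. A word $u$ is \emph{balanced} if $\Amf$ has an accepting run on $u$ whose weights sum to $2|u|$. The next lemma is a variant of the undecidability of universality for such automata (Halava \& Harju, 1999). We include the standard argument because we need $\Amf$ to be fixed.

\begin{lemma}\label{lem:weighted}
There are an automaton $\Amf$ and non-empty regular languages $R_n\subseteq\Gamma^+$, computable from $n$, such that $\Mmf$ halts on $n$ iff some word in $R_n$ is not balanced.
\end{lemma}

\begin{proof}
Encode a configuration with state $p$ and counter values $i,j$ as $p\,\mathsf{a}^i\mathsf{b}^j$. The state and the two zero tests determine the next state and an increment from $\{-1,0,1\}$ for each counter. Let $R_n$ consist of all sequences of codes that start with the initial configuration for $n$, end at the first halting state, and in which every later code has the state prescribed by its predecessor. This language is regular. Call a sequence of codes \emph{faulty} if some counter has values $x,x'$ in two consecutive codes with $x+e\neq x'$, where $e$ is the prescribed increment. Then $\Mmf$ halts on $n$ iff some word in $R_n$ is not faulty. Add one fixed faulty sequence to $R_n$ to make it non-empty.

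The automaton guesses two consecutive codes and a counter. It gives weight $3$ to the first $m\leq x$ letters of that counter in the first code and weight $1$ to the first $m'\leq x'$ letters of that counter in the second code, choosing $m,m'$ nondeterministically. All other letters get weight $2$. It accepts iff $y=x-m$ and $y'=x'-m'$ satisfy $\min(y,y')=0$ and $y+e\neq y'$. To check this, it suffices to count $y$ and $y'$ up to $2$.

The total weight is $2|u|+m-m'$. An accepting run with $m=m'$ shows that $x+e\neq x'$. Conversely, if $x+e\neq x'$, then $m=m'=\min(x,x')$ gives an accepting run. A word in $R_n$ is therefore balanced iff it is faulty.
\end{proof}

\subsection{A One-Counter Graph}

Let $\Lambda=\Gamma\cup\{\cc,\$,\#,{!}\}$, with four new letters. A \emph{$\Lambda$-graph} is a directed graph with edges labeled by letters from $\Lambda$. Homomorphisms preserve labeled edges. Connectedness, minors, and pathwidth refer to the underlying undirected graph.

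Fix $n\geq 0$ and $N\geq1$, and let $R=R_n$. A \emph{block} is a word $u\,\cc^m\,\$\,\cc^{m'}$ with $u\in R$ and $m,m'\geq0$. The vertices of the $\Lambda$-graph $G$ are the prefixes of the words
\[
\#\,b_1\,\#\,b_2\cdots\#\,b_N\,\#\,{!}\qquad\text{with $b_1,\dots,b_N$ blocks.}
\]
There is an $\alpha$-edge from $w$ to $w\alpha$ whenever both are vertices.

The $\Lambda$-graph $H$ depends only on $\Amf$. Its vertices are the pairs $(s,j)$ of a \emph{state} $s\in Z\cup\{\len,\idle,\done\}$ and a \emph{counter value} $j\geq0$. A step from $j$ to $j'$ is \emph{admissible} for the letter $\alpha$ if
\begin{itemize}
\item $\alpha\in\Gamma$ and $j'-j\in\{1,2,3\}$, or
\item $\alpha=\cc$ and either $j-j'\in\{1,2,3\}$ or $j=j'=0$, or
\item $\alpha\in\{\$,\#,{!}\}$ and $j'=j$.
\end{itemize}
For every $j$ and $\alpha$, some step is admissible. There is an $\alpha$-edge from $(s,j)$ to $(s',j')$ in $H$ iff the step from $j$ to $j'$ is admissible for $\alpha$ and one of the following holds:
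\begin{itemize}
\item[(E1)] $s=s'=\done$;
\item[(E2)] $s'=\idle$ and $\alpha\neq{!}$;
\item[(E3)] $\alpha=\#$, $j=0$, and $s'\in Z_0\cup\{\len\}$;
\item[(E4)] $\alpha=\#$, $j>0$, and $s'=\done$;
\item[(E5)] $\alpha\in\Gamma$, and either $(s,\alpha,j'-j,s')\in\delta$, or $s=s'=\len$ and $j'=j+2$;
\item[(E6)] $\alpha=\cc$, $s=s'\in Z_f\cup\{\len\}$, and $j'=j-2$;
\item[(E7)] $s'=\done$ and one of the following holds:
\begin{itemize}
\item[(a)] $\alpha=\$$, $s\in Z_f$, and $j=0$;
\item[(b)] $\alpha=\$$, $s=\len$, and $j>0$;
\item[(c)] $\alpha=\cc$, $s=\len$, and $j=0$.
\end{itemize}
\end{itemize}

The final letter $!$ can only be read in state $\done$, and a block $u\,\cc^m\,\$\,\cc^{m'}$ offers three ways to get there. State $\len$ detects that $m\neq|u|$. If $m=|u|$, then the states of $\Amf$ detect that $u$ is balanced. Finally, (E4) applies if the block ends before the counter is back at zero. This third option is needed only in Section~\ref{sec:pw}.

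\begin{lemma}\label{lem:sound}
Let $u\in R$ be not balanced and $b=u\,\cc^{|u|}\,\$\,\cc^{3|u|}$. Then $H$ has no directed path that starts at $(\idle,0)$ and is labeled $(\#b)^N\#\,{!}$.
\end{lemma}

\begin{proof}
We show that a path labeled $\#b$ that starts with counter value $0$ in a state other than $\done$ ends in such a vertex again. This suffices, because the last $\#$ then leads to a state other than $\done$, where $!$ cannot be read.

After $u$ the counter is at most $3|u|$, and every $\cc$ decreases a positive counter. The path thus ends with counter value $0$. Suppose that it enters $\done$. The first edge that does so is due to (E7), as $\#$ is read at value $0$. Its source state $s$ is in $Z_f\cup\{\len\}$. On the letters of $b$, states in $Z\cup\{\len\}$ are entered only by (E5) and (E6). Hence $\#$ was read by (E3), all edges since then are due to (E5) and (E6), and $\$$ has not been read earlier.

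If $s=\len$, then the counter is $2(|u|-i)$ after $u\,\cc^i$. It is positive before each of the first $|u|$ letters $\cc$ and zero before $\$$, so neither (E7b) nor (E7c) applies. If $s\in Z_f$, then the path follows an accepting run of $\Amf$ on $u$ and subtracts $2|u|$ before reading $\$$. By (E7a) this run has weight $2|u|$, which is a contradiction.
\end{proof}

\subsection{Graphs of Bounded Pathwidth}\label{sec:pw}

The central step is a converse of Lemma~\ref{lem:sound} that applies to all graphs of small pathwidth. Throughout this subsection, we assume that every word in $R$ is balanced.

\begin{proposition}\label{prop:complete}
Let $F$ be a finite $\Lambda$-graph of pathwidth less than $N/2$ and $h\colon F\to G$ a homomorphism. If every word in $R$ is balanced, then there is a homomorphism $f\colon F\to H$ with $f(x)=(\idle,0)$ whenever $h(x)=\varepsilon$.
\end{proposition}

We cut $G$ into regions and treat the corresponding parts of $F$ independently. Since $F$ may have cycles, the counter values of neighboring parts must agree, and we make them zero on all borders. The counter needs time to return to zero, so we place borders only after blocks with enough letters $\cc$.

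A block $u\,\cc^m\,\$\,\cc^{m'}$ is \emph{long} if $m+m'\geq|u|$, and \emph{short} otherwise. A \emph{gate of level $i$}, for $0\leq i\leq N$, is a vertex $\#b_1\cdots\#b_i\#$ of $G$ in which all blocks are long. The \emph{region} $\reg(g)$ of a gate $g$ is the subgraph of $G$ induced by the vertices whose longest gate prefix is $g$. The regions partition the vertices other than $\varepsilon$.

If $g$ has level $N$, then $\reg(g)$ consists of $g$ and $g{!}$. Otherwise it consists of the vertices $gx$ such that $x$ is a prefix of a block or starts with a short block followed by $\#$. In this case, we call the vertices $gb$ with $b$ a long block the \emph{exits} of the region. The only edges of $G$ that are not inside a region lead from $\varepsilon$ to the gate $\#$, or from an exit $gb$ to the gate $gb\#$.

\begin{lemma}\label{lem:region}
Let $g$ be a gate.
\begin{enumerate}
\item For every exit $gb$, there is a homomorphism $\varphi_{g,b}\colon\reg(g)\to H$ that maps $g$ into $(Z_0\cup\{\len\})\times\{0\}$, maps $gb$ to $(\done,0)$, and gives counter value $0$ to all exits.
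\item There is a homomorphism $\psi_g\colon\reg(g)\to H$ that maps $g$ and all exits to $(\done,0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For Point~1, we omit the common prefix $g$ from all vertices. Let $b=u\,\cc^m\,\$\,\cc^{m'}$ and $\ell=|u|$. If $m=\ell$, take an accepting run of $\Amf$ on $u$ with states $p_0,\dots,p_\ell$ and weights $d_1,\dots,d_\ell$ that sum to $2\ell$. If $m\neq\ell$, let $p_i=\len$ and $d_i=2$ for all $i$.

\emph{Counter values.} For a vertex $x\in\Gamma^*$ whose longest common prefix with $u$ has length $i$, let
\[
\kappa(x)=d_1+\dots+d_i+2(|x|-i).
\]
Each letter increases $\kappa$ by $1$, $2$, or $3$, and $\kappa(u)=2\ell$. For a vertex $u'z$ with $u'\in R$ and $z\in\{\cc,\$\}^+$, where $z$ contains $i$ letters $\cc$, let
\[
\kappa(u'z)=\Bigl\lceil\frac{\kappa(u')}{|u'|}\cdot\max(|u'|-i,\,0)\Bigr\rceil.
\]
The fraction lies between $1$ and $3$. Hence each of the first $|u'|$ letters $\cc$ decreases $\kappa$ by $1$, $2$, or $3$, and $\kappa(u'z)=0$ iff $i\geq|u'|$. In particular, long blocks get value zero and short blocks get a positive value. For $u'=u$, the value is $2\max(\ell-i,0)$. The remaining vertices are those that contain $\#$. We extend $\kappa$ to them from the top down, using arbitrary admissible steps. Now every edge of the region is an admissible step.

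\emph{States.} Let $b_0=u\,\cc^{\min(m,\ell)}$, and let $\alpha_0$ be the letter that follows $b_0$ in $b$. The prefix of $b_0$ of length $i$ gets state $p_{\min(i,\ell)}$. Vertices that start with $b_0\alpha_0$ or contain $\#$ get state $\done$. All other vertices get state $\idle$.

The conditions on the gate and the exits hold by construction. It remains to check each edge from $x$ to $x\alpha$.
\begin{itemize}
\item If $x\alpha$ is a prefix of $b_0$, then (E5) or (E6) applies.
\item If $x\alpha$ has state $\idle$, then it does not contain $\#$. Thus $\alpha\neq{!}$ and (E2) applies.
\item If $x$ and $x\alpha$ both have state $\done$, then (E1) applies.
\item If $x\alpha=b_0\alpha_0$, then (E7a), (E7b), or (E7c) applies, according to whether $m=\ell$, $m<\ell$, or $m>\ell$.
\item In the remaining case, $\alpha=\#$ and $x$ is a short block. Then $\kappa(x)>0$ and (E4) applies.
\end{itemize}

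For Point~2, give state $\done$ to all vertices and use (E1). If $g$ has level $N$, let all counter values be $0$. Otherwise take the function $\kappa$ from Point~1 for any long block $b$, which exists because $R\neq\emptyset$.
\end{proof}

Each part of $F$ can thus reach state $\done$ at one exit of its choice. We show that these choices suffice unless $F$ has a large binary tree as a minor. The argument follows the usual recursion for the Strahler number of a tree.

\begin{proof}[Proof of Proposition~\ref{prop:complete}]
A \emph{cell with gate $g$} is a connected component of the subgraph of $F$ induced by $h^{-1}(\reg(g))$. Its level is that of $g$. A cell $C'\neq C$ is a \emph{successor} of the cell $C$ if some edge leads from $C$ to $C'$. If $C$ has gate $g$, then $C'$ has gate $gb\#$ for a long block $b$, and $h$ maps the source of that edge to the exit $gb$.

All cells of level $N$ are \emph{heavy}. By downward induction, a cell of smaller level is heavy if it has two heavy successors with different gates. The other cells are \emph{light}.

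\smallskip\noindent\textbf{Claim.} All cells of level $0$ are light.

\smallskip\noindent
Otherwise, we can choose heavy cells $C_\sigma$ of level $|\sigma|$, for all $\sigma\in\{0,1\}^{\leq N}$, such that $C_{\sigma0}$ and $C_{\sigma1}$ are successors of $C_\sigma$ with different gates. The gate of a successor extends the gate of the cell, and different gates of the same level have no common extension. The cells $C_\sigma$ therefore have pairwise different gates, and so they are pairwise disjoint. As they are connected, $F$ has the complete binary tree with $2^N$ leaves as a minor. This contradicts (G1) and proves the claim.

\smallskip
Set $f(x)=(\idle,0)$ if $h(x)=\varepsilon$. On a heavy cell with gate $g$, let $f=\psi_g\circ h$. For a light cell with gate $g$, there is a long block $b$ such that all its heavy successors, if any, have gate $gb\#$. On this cell, let $f=\varphi_{g,b}\circ h$.

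Edges inside a cell are preserved. Every other edge is a $\#$-edge from some $x$ to some $y$, where $h(y)$ is a gate and $h(x)$ is $\varepsilon$ or an exit. Both $f(x)$ and $f(y)$ have counter value $0$. If the cell of $y$ is light, then (E3) applies. If it is heavy, then $f(y)=(\done,0)$, and by the claim $x$ lies in a cell $C$. We have $f(x)=(\done,0)$, either because $C$ is heavy or by the choice of $b$ for $C$. Thus (E1) applies.
\end{proof}

\subsection{From Graphs to Trees}

The graph $H$ is not a tree. We simulate its edges by walks in a tree that has a spine for the counter and a short side branch for each state.

A \emph{labeled tree} is an undirected rooted tree with at least two nodes, each of which carries a set of labels. A \emph{walk spelling} $\theta_1\cdots\theta_m$ is a sequence of nodes $x_0,\dots,x_m$ such that for all $i\geq1$, the node $x_i$ carries $\theta_i$ and is equal or adjacent to $x_{i-1}$.

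The \emph{color} of a vertex $v=(s,j)$ of $H$ is $\col(v)=(s,\,j\bmod7,\,\min(j,1))$. Let $K$ be the finite set of triples $(\col(v),\alpha,\col(v'))$ such that $H$ has an $\alpha$-edge from $v$ to $v'$. Whether there is an $\alpha$-edge from $(s,j)$ to $(s',j')$ depends only on $s$, $\alpha$, $s'$, $j'-j$, and on whether $j=0$. If $|j'-j|\leq3$, then the residues modulo $7$ determine $j'-j$. Consequently,
\begin{itemize}
\item[($*$)] $H$ has an $\alpha$-edge from $v$ to $v'$ iff $(\col(v),\alpha,\col(v'))\in K$ and the counter values of $v$ and $v'$ differ by at most $3$.
\end{itemize}

We use the labels $M$, $P$, $P_0$, $P_1$, and $D_{\chi,i}$ for all colors $\chi$ and \emph{parities} $i\in\{0,1\}$. The labeled tree $U_1$ has the following nodes:
\begin{itemize}
\item the \emph{spine} $0,1,2,\dots$, where $j$ is adjacent to $j+1$ and carries only $M$;
\item for each vertex $v=(s,j)$ of $H$ and each parity $i$, a node $\door(v,i)$ that is adjacent to $j$ and carries only $D_{\col(v),i}$;
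\item for each such $v$ and $i$, a node $\home(v,i)$ that is adjacent only to $\door(v,i)$ and carries all labels except $P_{1-i}$.
\end{itemize}
Its root is $\home((\idle,0),0)$. For $\alpha\in\Lambda$ and a parity $i$, define the word
\[
W_{\alpha,i}=\Bigl(\prod_{(\chi,\alpha,\chi')\in K}D_{\chi,i}\;MMMM\;D_{\chi',1-i}\;P\Bigr)\;P_{1-i},
\]
where the factors are concatenated in some fixed order.

\begin{lemma}\label{lem:walk}
There is a walk in $U_1$ from $\home(v,i)$ to a node $y$ that spells $W_{\alpha,i}$ iff $y=\home(v',1-i)$ for some $\alpha$-edge from $v$ to $v'$ in $H$.
\end{lemma}

\begin{proof}
Consider a walk that starts at some $\home(w,i')$ and spells one factor $D_{\chi,i}\,MMMM\,D_{\chi',1-i}\,P$. After two steps, it is at that home or on the spine. Doors do not carry $M$. During the next three steps, the walk therefore stays at that home or on the spine, respectively.

In the first case, it ends where it started, because only homes carry $P$ and no other home is within two steps. The second case requires $\col(w)=\chi$ and $i'=i$. The walk then moves at most three steps along the spine, enters a door labeled $D_{\chi',1-i}$, and ends at the home behind that door. By ($*$), this is $\home(w',1-i)$ for an $\alpha$-edge from $w$ to $w'$. Conversely, staying at home is always possible, and every $\alpha$-edge with colors $\chi,\chi'$ can be followed in this way from parity $i$.

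Thus each factor lets the walk stay or follow an $\alpha$-edge from parity $i$ to parity $1-i$, and each such edge is offered by some factor. The walk can follow at most one edge. The last letter $P_{1-i}$ keeps it at its current home and forces it to have followed one.
\end{proof}

The labeled tree $U_2$ is obtained from $G$ by subdividing edges. The edge from $w$ to $w\alpha$ becomes a path of length $|W_{\alpha,i}|$, where $i=|w|\bmod2$. The nodes after $w$ on this path, including $w\alpha$, carry the successive letters of $W_{\alpha,i}$, one each. The root $\varepsilon$ has no label.

We turn $U_t$, for $t\in\{1,2\}$, into an interpretation $\Jmc_t$ with the same root. Its elements are the nodes of $U_t$, the edges of $U_t$, and the pairs $(x,\theta)$ such that the node $x$ carries the label $\theta$. It interprets a role name $r$ and role names $r_\theta$ by
\[
r^{\Jmc_t}=\{(x,e)\mid x\text{ is an endpoint of the edge }e\},\qquad
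r_\theta^{\Jmc_t}=\{(x,(x,\theta))\mid x\text{ carries }\theta\}.
\]
Then $\Jmc_t$ is a tree with one role on each edge, and it has the following property.
\begin{itemize}
\item[($**$)] From a node $x$, the role word $r\,r^-\,r_\theta\,r_\theta^-$ leads exactly to the nodes that carry $\theta$ and are equal or adjacent to $x$.
\end{itemize}
We now transfer Proposition~\ref{prop:complete} to these interpretations. Some care is needed because a query may branch in the middle of a subdivided edge.

\begin{lemma}\label{lem:transfer}
Let $N=4k+4$ and let every word in $R$ be balanced. If a CQ $q$ of pathwidth at most $k$ has a match $\pi$ in $\Jmc_2$, then it has a match $\pi'$ in $\Jmc_1$ such that $\pi'(x)$ is the root whenever $\pi(x)$ is the root.
\end{lemma}

\begin{proof}
Call the vertices of $G$, viewed as elements of $\Jmc_2$, \emph{junctions}. The \emph{piece} of the edge from $w$ to $w\alpha$ is the part of $\Jmc_2$ formed by the nodes and edges of the subdividing path and by the pairs $(x,\theta)$ for its nodes $x\neq w$. Every role edge of $\Jmc_2$ and every element that is not a junction lies in exactly one piece. No role edge connects two junctions.

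A \emph{junction variable} is a variable that $\pi$ maps to a junction. A \emph{strand} is a connected component of $G_q$ after deleting the junction variables. Each strand $C$ is mapped into a single piece, say that of the edge from $w_C$ to $w_C\alpha_C$. The junction variables adjacent to $C$ are mapped to $w_C$ or to $w_C\alpha_C$.

Construct a $\Lambda$-graph $F$ as follows. Start with the junction variables and, for each strand $C$, two new vertices $C^-,C^+$ with an $\alpha_C$-edge from $C^-$ to $C^+$. For each junction variable $x$ adjacent to $C$, identify $x$ with $C^-$ if $\pi(x)=w_C$, and with $C^+$ otherwise. We write $[\cdot]$ for the resulting classes. Setting $h([x])=\pi(x)$, $h([C^-])=w_C$, and $h([C^+])=w_C\alpha_C$ gives a well-defined homomorphism $h\colon F\to G$.

Take a path decomposition of $G_q$ with bags of size at most $k+1$. In each bag, replace every junction variable $x$ by $[x]$ and every variable of a strand $C$ by both $[C^-]$ and $[C^+]$. Every edge of $F$ is then contained in a bag. For a class $z$, let $X_z$ consist of the junction variables in $z$ and of the variables of all strands $C$ with $C^-\in z$ or $C^+\in z$. This set is non-empty and connected in $G_q$, so the old bags that meet it form an interval. These are exactly the bags that now contain $z$. Hence $F$ has pathwidth at most $2k+1<N/2$.

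Let $f\colon F\to H$ be given by Proposition~\ref{prop:complete}. For a junction variable $x$, put
\[
\pi'(x)=\home\bigl(f([x]),\,|\pi(x)|\bmod2\bigr).
\]
This is the root if $\pi(x)=\varepsilon$. Let $C$ be a strand and $i=|w_C|\bmod2$. Lemma~\ref{lem:walk} provides a walk from $\home(f([C^-]),i)$ to $\home(f([C^+]),1-i)$ that spells $W_{\alpha_C,i}$. The walk induces a homomorphism $f_C$ from the piece of $C$ to $\Jmc_1$; where the walk stays at a node, we use any edge incident with that node. Put $\pi'=f_C\circ\pi$ on $C$. The same equation then holds on the junction variables adjacent to $C$. Every atom of $q$ is a role atom with a variable in some strand, so $\pi'$ is a match.
\end{proof}

\subsection{TBox Construction}

Each $\Jmc_t$ is finitely branching and has finitely many subtrees up to isomorphism. For $\Jmc_1$, the reason is that the subtree at a spine node $j\geq1$ depends only on $j\bmod7$. For $\Jmc_2$, the reason is that $G$ is the prefix tree of a regular language.

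Assign a concept name $X_d$ to each element $d$ of $\Jmc_1$ and $\Jmc_2$. Both roots get the name $S$, which no other element gets. Two other elements get the same name iff they belong to the same $\Jmc_t$ and have isomorphic subtrees. Let $\Jmc_t^+$ be $\Jmc_t$ with each element made an instance of its name, and define
\begin{align*}
\Tmc(\Jmc_t)&=\{X_d\sqsubseteq\exists s.X_e\mid e\text{ is a child of }d\text{ in }\Jmc_t,\ s\text{ is a role, and }(d,e)\in s^{\Jmc_t}\},\\
\Tmc_1&=\Tmc(\Jmc_1),\\
\Tmc_2&=\Tmc_1\cup\Tmc(\Jmc_2).
\end{align*}
These are finite simple TBoxes. We take $N=4k+4$. Then $\Tmc_2$ can be computed from $k$ and a deterministic automaton for $R_n$, while $\Tmc_1$ depends on neither $k$ nor $n$. The signature $\Sbf=\mathsf{sig}(\Tmc_1)$ contains $r$ and all $r_\theta$. The only concept name of $\Jmc_2^+$ that it contains is $S$.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
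Let $\Amc$ be an $\Sbf$-ABox. Obtain $\Imc_1$ from $\Amc$ by attaching, for each assertion $X(a)\in\Amc$, a fresh copy of a subtree of $\Jmc_1^+$ whose root is named $X$, identifying that root with $a$. Obtain $\Imc_2$ from $\Imc_1$ by attaching in the same way a copy of $\Jmc_2^+$ for each $S(a)\in\Amc$. Every instance of a concept name has the neighbors that the CIs require, so $\Imc_t$ is a model of $\Tmc_t$ and $\Amc$. It is universal, since the attached trees can be mapped into any other model from the top down.

\emph{Point 1.} If $\Mmf$ halts on $n$, then by Lemmas~\ref{lem:weighted} and~\ref{lem:sound} some vertex $\alpha_1\cdots\alpha_m$ of $G$ is not the label of any path in $H$ from $(\idle,0)$. Let
\[
W=W_{\alpha_1,0}\,W_{\alpha_2,1}\,W_{\alpha_3,0}\cdots W_{\alpha_m,(m-1)\bmod2}.
\]
Some walk from the root of $U_2$ spells $W$. By Lemma~\ref{lem:walk}, no walk from the root of $U_1$ does. Obtain $\rho$ from $W$ by replacing each label $\theta$ with $r\,r^-\,r_\theta\,r_\theta^-$. Let $\bar\rho$ be $\rho$ read backwards with all roles inverted, and let $\Amc=\{S(a)\}$. By ($**$), there is a path labeled $\rho$ from $a$ in $\Imc_2$, but none in $\Imc_1$. Hence $(\Amc,q_{\rho\bar\rho},(a,a))$ is a witness.

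\emph{Point 2.} If $\Mmf$ does not halt on $n$, then every word in $R_n$ is balanced. Let $\Amc$ be an $\Sbf$-ABox, $q(\xbf)$ an $\Sbf$-CQ of pathwidth at most $k$, and $\pi$ a match of $q$ in $\Imc_2$ that sends $\xbf$ to a tuple $\abf$ of individuals. For $S(a)\in\Amc$, let $V_a$ be the set of variables mapped to non-root elements of the copy of $\Jmc_2^+$ at $a$. Let $q_a$ consist of the atoms that contain a variable from $V_a$. These are role atoms, because $q$ uses only symbols from $\Sbf$. Moreover, $\pi$ maps every variable of $q_a$ outside $V_a$ to $a$.

By Lemma~\ref{lem:transfer}, $q_a$ has a match in the copy of $\Jmc_1^+$ at $a$ that agrees with $\pi$ on the variables outside $V_a$. Changing $\pi$ accordingly on each $V_a$ gives a match of $q$ in $\Imc_1$ that sends $\xbf$ to $\abf$. Thus $\Tmc_1,\Amc\models q(\abf)$.

\emph{Symmetric roles.} After adding the role inclusions, the symmetric closures of $\Imc_1$ and $\Imc_2$ are universal models. Lemma~\ref{lem:transfer} holds for the symmetric closures of $\Jmc_1$ and $\Jmc_2$ with the same proof, since each $f_C$ remains a homomorphism. This gives Point~2. In the closures, ($**$) holds for the word $r\,r\,r_\theta\,r_\theta$. Erasing all inversions from $\rho\bar\rho$ thus gives a one-way witness for Point~1.
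\end{proof}

\section{Minor-Closed Query Classes}\label{sec:minor}

We now show that, among the query classes defined by minor-closed classes of graphs, Corollary~\ref{cor:undec} accounts for all undecidable cases.

\begin{theorem}\label{thm:class}
Fix a minor-closed class $\Gmc$ of finite graphs and a DL between \ELI\ and \Horn, where functional roles have no subroles. Then $(\Abf,\Qbf)$-$\CQ(\Gmc)$ entailment, inseparability, and conservative extensions are
\begin{enumerate}
\item in \TwoExp\ if $\Gmc$ excludes some path;
\item undecidable if $\Gmc$ contains all paths but excludes some tree;
\item \TwoExp-complete if $\Gmc$ contains all trees.
\end{enumerate}
\end{theorem}

We use two operations on witnesses, both taken from the proof of Proposition~13 of Jung et al.\ (2020). Let $(\Amc,q,\abf)$ be a witness and $\pi$ a match of $q$ in $\Imc_{\Tmc_2,\Amc}$ that sends the answer variables to $\abf$.

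\emph{Identification.} If we identify some variables that have the same value under $\pi$, we again obtain a witness. Indeed, $\pi$ remains a match, and the new query implies the old one.

\emph{Splitting.} Turn every variable that $\pi$ maps to an individual into an answer variable, which preserves being a witness. Then divide the atoms into parts. An atom without quantified variables forms a part of its own, and the other atoms are grouped by the connected components of the quantified variables. Different parts share only answer variables, so one of them gives a witness. Its Gaifman graph is a connected subgraph of $G_q$. Moreover, it is a single atom, or $\pi$ maps it into the tree attached to one individual. We call a connected witness of this kind \emph{local}.

Identification need not preserve membership in $\Gmc$. The next lemma, proved in Appendix~\ref{app:small}, is obtained by applying it selectively.

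\begin{lemma}\label{lem:small}
Let $\Gmc$ be a minor-closed class that excludes some path. There is a polynomial $p$ such that any \Horn\ TBoxes $\Tmc_1,\Tmc_2$ that have a witness query in $\CQ(\Gmc)$ have one in $\CQ(\Gmc)$ with at most $p(|\Tmc_2|)$ variables.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
For Point~1, enumerate the $\Qbf$-CQs with at most $p(|\Tmc_2|)$ variables. There are exponentially many, each of polynomial size. Membership in $\CQ(\Gmc)$ can be tested in polynomial time by ($\dagger$) in Appendix~\ref{app:small}. For each member $q$, test whether its answers under $\Tmc_2$ are contained in its answers under $\Tmc_1$ on all $\Abf$-ABoxes consistent with both TBoxes. This containment problem is in \TwoExp\ even for Horn-$\mathcal{SHIF}$ (Bienvenu et al., 2016, Theorem~5).

For Point~2, the class $\CQ(\Gmc)$ is path-like by (G2), so Corollary~\ref{cor:undec} applies.

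For Point~3, turn any CQ witness into a local one and identify all variables with the same value under $\pi$. The resulting Gaifman graph is a tree. The three problems thus coincide with their versions for all CQs, which are \TwoExp-complete (Jung et al., 2020, Theorem~20).
\end{proof}

In \EL, the undecidable case disappears. The proof is in Appendix~\ref{app:el}.

\begin{proposition}\label{prop:el}
If two \EL\ TBoxes have a CQ witness, then they have one whose Gaifman graph is a path. For \EL, the problems of Theorem~\ref{thm:class} are therefore decidable for every minor-closed class $\Gmc$.
\end{proposition}

\section{Conclusion}\label{sec:concl}

The decidability of query conservative extensions between \ELI\ and \Horn\ depends on admitting all tree-shaped queries. A minor-closed class that omits even one tree gives an undecidable problem, unless it also bounds the length of paths. An application that uses only 2RPQs can still test CQ conservativity as a sufficient condition, but no algorithm tests the exact condition, even in OWL~2~QL.

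Several questions remain. We have not determined the exact complexity in Point~1 of Theorem~\ref{thm:class}, which may depend on $\Gmc$. Our reduction needs existential restrictions on inverse roles, so it does not apply to Horn-\ALC. Neither does the proof of Proposition~\ref{prop:el}, since universal restrictions make the predecessors of an individual relevant. Finally, one could try to classify the query classes whose Gaifman graphs are closed only under subgraphs, such as the trees of degree at most three.

\appendix
\section{Proofs for Section~\ref{sec:minor}}

\subsection{Proof of Lemma~\ref{lem:small}}\label{app:small}

Suppose that the path on $d$ vertices is not in $\Gmc$. The subgraph-minimal graphs outside $\Gmc$ form an antichain, and none of them properly contains this path. By (G3), there are finitely many of them. Hence there is an $m\geq1$ such that
\begin{itemize}
\item[($\dagger$)] a graph is in $\Gmc$ iff all its subgraphs with at most $m$ vertices are.
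\end{itemize}

By splitting, we may take a local witness with query $q\in\CQ(\Gmc)$ and match $\pi$. Assume that $q$ is not a single atom, as otherwise we are done. The graph $G_q$ is connected and has no path on $d$ vertices, and $\pi$ maps it into a tree of degree at most $|\Tmc_2|+1$. The range of $\pi$ therefore has at most $(|\Tmc_2|+2)^d$ elements.

Fix a depth-first search tree of $G_q$. It has depth less than $d$, and every edge of $G_q$ joins a variable to one of its ancestors. From the leaves up, define the \emph{shape} of a variable $x$ to consist of
\begin{itemize}
\item the depth of $x$,
\item the set of depths of the ancestors adjacent to $x$, and
\item for each shape, the number of children of $x$ with that shape, capped at $m$.
\end{itemize}
A child of $x$ is \emph{rare} if fewer than $m$ children of $x$ have its shape. The \emph{profile} of $x$ consists of its shape, the value $\pi(x)$, and the set of profiles of its rare children. The number of shapes and the number of rare children of a variable are bounded in terms of $d$ and $m$. By induction from the leaves up, the number of profiles is polynomial in $|\Tmc_2|$.

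Identify two variables if the sequences of profiles on their paths from the root are equal. This gives a witness query $q'$ with polynomially many variables. Its variables, the classes, form a tree under the prefix order of these sequences. Each class has a well-defined shape and profile.

It remains to show that $G_{q'}\in\Gmc$. Let $Y$ be a set of at most $m$ classes and $Y'$ its closure under ancestors. Every class has at most $m$ children in $Y'$. We define from the top down an injection $\iota$ from $Y'$ to the variables of $q$ that preserves shapes and the parent relation. The root goes to the root. Suppose that $\iota(z)=x$, and let $\sigma$ be a shape.
\begin{itemize}
\item If $x$ has at least $m$ children of shape $\sigma$, then there are enough images for the children of $z$ in $Y'$ of shape $\sigma$.
\item Otherwise $x$ has $i<m$ such children, and so does every variable in $z$. These children are rare, so their set of profiles is the same for all variables in $z$. Hence $z$ has at most $i$ children of shape $\sigma$, and again there are enough images.
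\end{itemize}
Every edge of $G_{q'}$ joins a class $z$ to an ancestor whose depth is listed in the shape of $z$. Therefore $\iota$ embeds the subgraph of $G_{q'}$ induced by $Y$ into $G_q$, and this subgraph is in $\Gmc$. By ($\dagger$), we get $G_{q'}\in\Gmc$.\qed

\subsection{Proof of Proposition~\ref{prop:el}}\label{app:el}

Take a local witness $(\Amc,q,\abf)$ with match $\pi$. If $q$ is a single atom, we are done. Otherwise $\pi$ maps $q$ into the tree attached to some individual $a$. In \EL, each edge of this tree carries one role name and points away from $a$. After identifying all variables with the same value, $q$ is a directed tree in which only the root can be an answer variable.

The image of $q$ and the path from $a$ to it form an \EL\ concept $C$ with $\Tmc_2,\Amc\models C(a)$. Such consequences are preserved when $\Amc$ is unraveled from $a$ along outgoing role assertions (Lutz \& Wolter, 2010). By compactness, a finite part $\Amc'$ of the unraveling suffices, so that $\Tmc_2,\Amc'\models q(\abf)$. Since $\Amc'$ maps homomorphically to $\Amc$, we still have $\Tmc_1,\Amc'\not\models q(\abf)$. To ensure that $a$ occurs in $\Amc'$, we may add one assertion of $\Amc$ that involves $a$, with its second argument position, if any, filled by a fresh individual. Every element of $\Imc_{\Tmc_1,\Amc'}$ has at most one predecessor.

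Let $q'$ describe a depth-first tour of $q$ from its root. It has a fresh variable for each visit of a variable of $q$, with the same concept atoms, and a role atom for each traversal of an edge. Its first variable is an answer variable iff the root of $q$ is. Then $G_{q'}$ is a path, and $q$ implies $q'$. Consider a match of $q'$ in $\Imc_{\Tmc_1,\Amc'}$. By induction from the leaves of $q$ and uniqueness of predecessors, it gives the same value to all copies of a variable. It thus yields a match of $q$, and so $(\Amc',q',\abf)$ is a witness.

If $\Gmc$ contains all paths, then the problems for \EL\ therefore coincide with those for all CQs, which are decidable. Otherwise, the algorithm for Point~1 of Theorem~\ref{thm:class} applies.\qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\small
\item Bienvenu, M., Hansen, P., Lutz, C., \& Wolter, F. (2016). First order-rewritability and containment of conjunctive queries in Horn description logics. In \emph{Proc.\ IJCAI}. arXiv:2011.09836.
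\item Bienvenu, M., Kikot, S., Kontchakov, R., Podolskii, V., \& Zakharyaschev, M. (2018). Ontology-mediated queries: Combined complexity and succinctness of rewritings via circuit complexity. \emph{Journal of the ACM}, 65(5).
\item Bienvenu, M., Ortiz, M., \& \v{S}imkus, M. (2015). Regular path queries in lightweight description logics: Complexity and algorithms. \emph{Journal of Artificial Intelligence Research}, 53.
\item Botoeva, E., Konev, B., Lutz, C., Ryzhikov, V., Wolter, F., \& Zakharyaschev, M. (2016). Inseparability and conservative extensions of description logic ontologies: A survey. In \emph{Reasoning Web}. arXiv:1804.07805.
\item Botoeva, E., Lutz, C., Ryzhikov, V., Wolter, F., \& Zakharyaschev, M. (2019). Query inseparability for \ALC\ ontologies. \emph{Artificial Intelligence}, 272.
\item Ding, G. (1992). Subgraphs and well-quasi-ordering. \emph{Journal of Graph Theory}, 16(5).
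\item Halava, V., \& Harju, T. (1999). Undecidability in integer weighted finite automata. \emph{Fundamenta Informaticae}, 38.
\item Ibarra, O.~H. (1979). Restricted one-counter machines with undecidable universe problems. \emph{Mathematical Systems Theory}, 13.
\item Jung, J.~C., Lutz, C., \& Marcinkowski, J. (2022). Conservative extensions for existential rules. In \emph{Proc.\ KR}.
\item Jung, J.~C., Lutz, C., Martel, M., \& Schneider, T. (2020). Conservative extensions in Horn description logics with inverse roles. \emph{Journal of Artificial Intelligence Research}, 68. arXiv:2011.09858.
\item Konev, B., Kontchakov, R., Ludwig, M., Schneider, T., Wolter, F., \& Zakharyaschev, M. (2011). Conjunctive query inseparability of OWL~2~QL TBoxes. In \emph{Proc.\ AAAI}.
\item Ku\v{c}era, A., \& Mayr, R. (2010). On the complexity of checking semantic equivalences between pushdown processes and finite-state processes. \emph{Information and Computation}, 208(7).
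\item Lutz, C. (2008). The complexity of conjunctive query answering in expressive description logics. In \emph{Proc.\ IJCAR}.
\item Lutz, C., \& Sabellek, L. (2022). A complete classification of the complexity and rewritability of ontology-mediated queries based on the description logic \EL. \emph{Artificial Intelligence}, 308.
\item Lutz, C., \& Wolter, F. (2010). Deciding inseparability and conservative extensions in the description logic \EL. \emph{Journal of Symbolic Computation}, 45(2).
\item Minsky, M.~L. (1967). \emph{Computation: Finite and Infinite Machines}. Prentice-Hall.
\item Robertson, N., \& Seymour, P.~D. (1983). Graph minors. I. Excluding a forest. \emph{Journal of Combinatorial Theory, Series B}, 35(1).
\item Scheffler, P. (1989). \emph{Die Baumweite von Graphen als ein Ma{\ss} f\"ur die Kompliziertheit algorithmischer Probleme}. Ph.D. thesis, Akademie der Wissenschaften der DDR.
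\end{list}

\end{document}
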